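# Optimal PAC-Bayes Bounds for Randomized Learning via Stability under Thinning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many learning algorithms make random choices, and it is often tempting to let the data guide them. In *stochastic gradient descent* (SGD), for example, one may favor informative examples or arrange them into a curriculum. How far can these choices adapt to the training set before the learned model stops generalizing?

London [12, 13] answered with a PAC-Bayes bound on the algorithm's hyperparameters. Let $K$ be the KL divergence of the data-dependent posterior from a fixed prior, plus the confidence term $\ln(3/\delta)$. For $n$ examples, $T$ hyperparameters, a loss in $[0,M]$ and a product prior, his main theorem [12, Theorem 3] bounds the generalization error by a constant times

$$\Big(M/\sqrt n+\sqrt n\,\beta_{\mathcal Z}+\sqrt T\,\beta_\Theta\Big)\sqrt K, \tag{1}$$

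where $\beta_{\mathcal Z}$ and $\beta_\Theta$ measure sensitivity to one example and to one hyperparameter.

Later work removed the factor $\sqrt n$, at the cost of a linear dependence on $K$. Building on [10, 6], Zhou et al. [19] obtained $K\max\{\beta,M/\sqrt n\}$, up to logarithms, for a stability coefficient $\beta$. Nguyen-Cung and Nguyen [16, 17] proved a logarithm-free tail bound, which a change of measure turns into

$$\beta K+M\sqrt{K/n}. \tag{2}$$

Uniform stability alone can give nothing better [8, 17]. Yet for convex SGD with $n$ steps of size $n^{-1/2}$, Equation 1 never vanishes, and Equation 2 vanishes only if $K=o(\sqrt n)$.

We pass this barrier by measuring how well a run can be predicted after about $d$ random examples have been withheld. We call the prediction error $\omega(d)$ the *thinning profile*. Our main result bounds the generalization error, for every prior and without hyperparameter stability, by a constant times

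$$\min\left\{\Big(K\int_K^\infty\frac{\omega(x)^2}{x^2}\,dx\Big)^{1/2},\ \ \beta K+M\sqrt{K/n}\right\}.$$

Every stable algorithm has the profile $\beta d$, and this case recovers Equations 1 and 2. We prove that SGD has the profile $\beta\sqrt d$ for every index sequence. In the example above, its error is therefore $O\big(\sqrt{(K/n)\ln(e+n/K)}\big)$, which vanishes for all $K=o(n)$. Finally, we prove a matching lower bound for every regular profile between these two, so the formula is the exact worst-case rate.

## 2 Preliminaries

The sample $S=(z_1,\dots,z_n)$ is drawn from $\mathbb D^n$, where $\mathbb D$ is a distribution on a standard Borel space $\mathcal Z$. An algorithm maps $S$ and hyperparameters $\theta\in\Theta$ to a hypothesis $\mathcal A(S,\theta)\in\mathcal H$. For a loss $L:\mathcal H\times\mathcal Z\to[0,M]$, define

$$\ell_{S,\theta}(z)\triangleq L(\mathcal A(S,\theta),z),\qquad G(S,\theta)\triangleq\mathbb E_{z\sim\mathbb D}\,\ell_{S,\theta}(z)-\frac1n\sum_{i=1}^n\ell_{S,\theta}(z_i),$$

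and let $G(S,\mathbb Q)\triangleq\mathbb E_{\theta\sim\mathbb Q}\,G(S,\theta)$. All maps are assumed measurable. We write $c$ and $C$ for positive universal constants that may change between occurrences.

**Priors and posteriors.** A prior $\mathbb P$ is any distribution on $\Theta$ that does not depend on $S$. A posterior $\mathbb Q$ may depend on $S$. For SGD, $\Theta=\{1,\dots,n\}^T$, and the prior may describe independent sampling, random reshuffling or a Markov chain.

## 3 Stability

Our first condition is a version of uniform stability [5] in which the examples may have unequal influence.

**Definition 1** (Per-Run Stability)**.** For $0<\beta\le M$, an algorithm is *$\beta$-stable per run* if, for each $\theta$, there are numbers $b_1,\dots,b_n\ge0$ with $\frac1n\sum_ib_i\le\beta$ such that
$$\sup_z|\ell_{S,\theta}(z)-\ell_{S',\theta}(z)|\le b_i$$
whenever $S$ and $S'$ differ only at position $i$.

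The second condition concerns many examples at once. Put $c_i\triangleq1+b_i/\beta$. For $d\in[1,n]$, a *thinning of intensity $d$* is a random set $D$ that contains each index $i$ independently with probability $q_i\triangleq d/(2nc_i)$. Since $b_i/c_i\le\beta$,

$$q_i\le\tfrac12,\qquad\sum_ic_i\le2n,\qquad\sum_iq_ib_i\le\tfrac12\beta d,\qquad\sum_iq_ib_i^2\le\tfrac12\beta^2d. \tag{3}$$

**Definition 2** (Thinning Stability)**.** Let $\omega:[1,n]\to[\beta,M]$ be nondecreasing. An algorithm is *$(\beta,\omega)$-stable* if it is $\beta$-stable per run and the following holds. For each $\theta$ and $d\in[1,n]$, there is a *proxy* $\hat\ell_{D,S}:\mathcal Z\to[0,M]$, depending on $S$ only through $(z_i)_{i\notin D}$, such that a thinning of intensity $d$ satisfies

$$\sup_{S,z}\ \mathbb E_D\big(\hat\ell_{D,S}(z)-\ell_{S,\theta}(z)\big)^2\le\omega(d)^2.$$

We extend $\omega$ by $\omega(x)=\omega(1)$ for $x<1$ and $\omega(x)=M$ for $x>n$. The proxy is used only in the analysis.

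### 3.1 When Thinning Stability Holds

Every algorithm that is $\beta$-stable per run has the *linear profile* $\omega(d)=\min\{M,\beta d\}$. To see this, replace the withheld examples by a fixed point of $\mathcal Z$. The error is at most $\sum_{i\in D}b_i$, whose second moment is at most $\beta^2(d^2/4+d/2)\le\beta^2d^2$ by Equation 3.

For SGD, the effects of the withheld examples partly cancel. Let $\mathcal H$ be a closed convex subset of a Euclidean space, with projection $\Pi$. Starting from a fixed $\mathbf w_0\in\mathcal H$, SGD on the objective $f(\mathbf w,z)+\frac\gamma2\|\mathbf w\|^2$ computes

$$\mathbf w_t=\Pi\big(\kappa_t\mathbf w_{t-1}-\eta_t\nabla f(\mathbf w_{t-1},z_{\theta_t})\big),\qquad\kappa_t\triangleq1-\eta_t\gamma,$$

and returns $\mathbf w_T$. The number $\gamma$ may have either sign, and the objective may differ from $L$.

**Theorem 1.** *Let each $f(\cdot,z)$ be convex and $(\sigma-\gamma)$-smooth. On $\mathcal H$, let $\|\nabla f\|\le\lambda$ and let each $L(\cdot,z)$ be $\lambda$-Lipschitz. If $\eta_t>0$ and $\eta_t\sigma\le1$ for all $t$, then SGD is $(\beta,\omega)$-stable with*

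$$\beta=\frac1n\sum_{t=1}^T\min\Big\{M,\ 3\lambda^2\eta_t\prod_{s=t+1}^T\kappa_s\Big\},\qquad\omega(d)=\min\{M,\beta\sqrt d\}, \tag{4}$$

*where $\beta$ is replaced by $M$ if it exceeds $M$.*

Appendix A.1 contains the proof. In three standard cases, $\beta$ has the order that Hardt et al. [11] found in expectation under uniform sampling.

- **Convex objectives.** With $\gamma=0$, we have $\beta\le3\lambda^2\sum_t\eta_t/n$.
- **Strongly convex objectives.** With $\gamma>0$ and $\eta_t=1/(\gamma t+\sigma)$, the products telescope and $\beta\le3\lambda^2/(\gamma n)$. This covers [12, Theorem 1]. There the gradient bound applies to the whole objective, so $\mathcal H$ has diameter at most $2\lambda/\gamma$. Placing the origin in $\mathcal H$ then gives $\|\nabla f\|\le3\lambda$.
- **Nonconvex objectives.** A Lipschitz, $\sigma$-smooth objective on a bounded domain has the required form with $\gamma=-\sigma$. Steps $\eta_t=\alpha/(\sigma t)$ with $\alpha\le1$ give $\beta=O(T^{\alpha/(1+\alpha)}/n)$.

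## 4 Risk Bounds

For $K>0$, define

$$\Omega(K)\triangleq\Big(K\int_K^\infty\frac{\omega(x)^2}{x^2}\,dx\Big)^{1/2},\qquad\Psi(K)\triangleq\min\Big\{\Omega(K),\ \beta K+M\sqrt{K/n}\Big\}. \tag{5}$$

The new upper bound is the one involving $\Omega$. The other branch of $\Psi$ is a short consequence of [17].

### 4.1 Generalization via Thinning

We first fix the hyperparameters.

**Theorem 2.** *If $\mathcal A$ is $(\beta,\omega)$-stable, then for every $\theta$ and $p\ge1$,*
$$\Pr_{S\sim\mathbb D^n}\{|G(S,\theta)|>C\,\Psi(p)\}\le e^{-p}.$$

The proof, in Appendix A.2, conditions on a bad event and approximates the loss by proxies that withhold fewer and fewer examples. The chain rule for relative entropy then gives a single information budget shared by all scales.

Several ingredients have precedents. Multiscale decompositions appear in [10, 6], chained information bounds in [1], and predictions from random subsamples in [15]. Applying the chain rule in a random order is familiar from correlation rounding [18].

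### 4.2 The PAC-Bayesian Bound

We can now state the main result.

**Theorem 3.** *Let $\mathcal A$ be $(\beta,\omega)$-stable, let $\mathbb P$ be any prior, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathbb D^n$, all posteriors $\mathbb Q$ satisfy*

$$|G(S,\mathbb Q)|\le C\,\Psi\Big(D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\frac3\delta\Big). \tag{6}$$

*Moreover, for any rule $S\mapsto\mathbb Q_S\ll\mathbb P$, with probability at least $1-\delta$ over $S\sim\mathbb D^n$ and a single draw $\theta\sim\mathbb Q_S$,*

$$|G(S,\theta)|\le C\,\Psi\Big(\max\Big\{0,\ln\frac{d\mathbb Q_S}{d\mathbb P}(\theta)\Big\}+\ln\frac3\delta\Big). \tag{7}$$

See Appendix A.3 for the proof. Neither the prior nor the posterior needs to be a product measure.

London assumes data stability in expectation over $\mathbb P$, which differs from Definition 1. His bound nevertheless follows, up to constants. Apply Theorem 3, with trivial hyperparameters and the linear profile, to the averaged loss $\mathbb E_{\theta\sim\mathbb P}\,\ell_{S,\theta}$. This controls $G(S,\mathbb P)$ through
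$$\Omega(K)^2\le2M\beta_{\mathcal Z}K+M^2K/n\le(M+n\beta_{\mathcal Z})^2K/n,$$
where the middle expression gives the rate of [9]. For a product prior, bounded differences and change of measure give $G(S,\mathbb Q)-G(S,\mathbb P)\le\beta_\Theta\sqrt{2TD_{\mathrm{KL}}(\mathbb Q\|\mathbb P)}$. Adding the two bounds yields Equation 1.

The square-root profile gives a stronger conclusion.

**Corollary 1.** *Under the assumptions of Theorem 1, for any prior, with probability at least $1-\delta$, all posteriors satisfy*

$$|G(S,\mathbb Q)|\le C\left(\frac M{\sqrt n}+\beta\sqrt{\min\{K,\ \ln(e+n/K)\}}\right)\sqrt K, \tag{8}$$

*where $K=D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln(3/\delta)$. Suppose instead that $\gamma=0$ and that $f(\cdot,z)$ is convex and globally $\lambda$-Lipschitz, but possibly nonsmooth. Then the subgradient method, with any step sizes, satisfies Equation 8 with the additional term $2\lambda^2(\sum_t\eta_t^2)^{1/2}$.*

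The corollary is proved in Appendix A.4. Up to constants, Equation 8 is never larger than Equation 2, and once $K\ge\ln n$ its stability term is smaller by a factor of $\sqrt{K/\ln(e+n/K)}$. The nonsmooth term, known from Bassily et al. [2], is not multiplied by any function of $K$.

### 4.3 Lower Bounds

Call a profile *regular* if, on $[1,n]$, the ratio $\omega(x)/x$ is nonincreasing and $\omega(x)\ge\min\{M,\beta\sqrt x\}$. Examples include $\min\{M,\beta x^h\}$ for all $h\in[\frac12,1]$.

**Theorem 4.** *Let $0<\beta\le M$, let $\omega$ be regular, and let $64\le K\le n$.*

*(a) There is a learning problem with a deterministic $(\beta,\omega)$-stable algorithm for which $\Pr\{G\ge c\,\Psi(K)\}\ge e^{-K}$.*

*(b) Suppose $K=\ln N+\ln\frac1{2\delta}$, with $N$ a positive integer and $\delta\le\frac12$. There are a learning problem, a $(\beta,\omega)$-stable algorithm and a prior such that, with probability at least $\delta$, some posterior has $D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)=\ln N$ and $G(S,\mathbb Q)\ge c\,\Psi(K)$.*

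Thus Equation 6 is optimal jointly in the divergence, the confidence and the profile. In particular, a logarithm is unavoidable for the square-root profile. When $\beta=M/\sqrt n$ and $\ln n\le K\le\sqrt n$, the worst-case error has order $M\sqrt{K\ln n/n}$.

The algorithm constructed for Theorem 4 is not SGD. For SGD itself, the stability term in Equation 8 is tight up to the square root of the logarithm.

**Theorem 5.** *Let $C\le K\le cn$ and $\eta>0$. There is a problem satisfying the assumptions of Theorem 1, with $\lambda=1$, $\gamma=0$ and $f$ linear, for which the following holds. With $T=n$ steps of size $\eta$ and the uniform prior, with probability at least $\frac12$, some posterior has $D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)\le K$ and $G(S,\mathbb Q)\ge c\min\{M,\eta\sqrt K\}$.*

The two proofs are in Appendices A.5 and A.6.

## 5 Discussion

Together with the stability coefficient, a regular thinning profile determines the worst-case cost of data-dependent randomization up to universal constants. For convex SGD with $n$ steps of size $n^{-1/2}$, this raises the affordable divergence from $o(\sqrt n)$ to $o(n)$, which Theorem 5 shows is the largest possible range. We have not optimized the constants. We also leave open whether SGD, evaluated with a general Lipschitz loss, has further structure that removes the logarithm from Equation 8.

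## A Supplemental Material

### A.1 Proof of Theorem 1

Fix $S$ and $\theta$. For $\alpha\in[0,2]$, let
$$U_t^\alpha(\mathbf w)\triangleq\kappa_t\mathbf w-\alpha\eta_t\nabla f(\mathbf w,z_{\theta_t}).$$
A gradient step of size at most $2/s$ on a convex, $s$-smooth function is nonexpansive [11]. Since $\alpha\eta_t(\sigma-\gamma)\le2\kappa_t$, the map $U_t^\alpha$ is $\kappa_t$-Lipschitz.

For weights $a\in[0,2]^n$, define a run by $\mathbf w_0^a=\mathbf w_0$ and $\mathbf w_t^a=\Pi U_t^{a_{\theta_t}}(\mathbf w_{t-1}^a)$. Unit weights give $\mathbf w_t$, and the run does not depend on $z_i$ when $a_i=0$. Set $e_{0,i}=0$ and
$$e_{t,i}\triangleq\kappa_te_{t-1,i}+\eta_t\mathbb 1\{\theta_t=i\}.$$
If $a$ and $a'$ differ only at $i$, induction on $t$ gives

$$\|\mathbf w_t^a-\mathbf w_t^{a'}\|\le\lambda e_{t,i}|a_i-a_i'|. \tag{9}$$

**Lemma 1.** *If the $a_i\in[0,2]$ are independent, with mean one and variances $V_i$, then*
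$$\mathbb E\|\mathbf w_t^a-\mathbf w_t\|^2\le5\lambda^2\sum_iV_ie_{t,i}^2.$$

*Proof.* Let $i=\theta_t$ and $\mathbf g=\nabla f(\mathbf w_{t-1},z_i)$, which does not depend on $a$. Before projection, the two runs differ by $X-(a_i-1)\eta_t\mathbf g$, where
$$X=U_t^{a_i}(\mathbf w_{t-1}^a)-U_t^{a_i}(\mathbf w_{t-1}).$$
Let $X^\circ$ be the value of $X$ when $a_i$ is set to one throughout the run. By Equation 9 and the gradient bound,
$$\|X-X^\circ\|\le\lambda(\kappa_te_{t-1,i}+2\eta_t)|a_i-1|.$$
Since $X^\circ$ is independent of $a_i$, we have $\mathbb E(a_i-1)\langle X^\circ,\mathbf g\rangle=0$. Expanding the square therefore gives

$$\mathbb E\|\mathbf w_t^a-\mathbf w_t\|^2\le\kappa_t^2\,\mathbb E\|\mathbf w_{t-1}^a-\mathbf w_{t-1}\|^2+\lambda^2V_i\big(2\eta_t\kappa_te_{t-1,i}+5\eta_t^2\big).$$

The last term is at most $5\lambda^2V_i(e_{t,i}^2-\kappa_t^2e_{t-1,i}^2)$, so the claim follows by induction. □

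Take $b_i=\min\{M,3\lambda^2e_{T,i}\}$. Subadditivity of $x\mapsto\min\{M,x\}$ shows that $\frac1n\sum_ib_i\le\beta$. Two samples that differ only at $i$ produce the same run when $a_i=0$. Two applications of Equation 9 thus verify Definition 1.

Call $i$ *heavy* if $b_i=M$. As the proxy, use the loss of $\mathbf w_T^a$, where $a_i=\mathbb 1\{i\notin D\}$ for heavy $i$ and $a_i=\mathbb 1\{i\notin D\}/(1-q_i)$ otherwise. The latter weights have mean one and variance at most $2q_i$.

Conditional on $D$ containing no heavy index, Lemma 1 applies. Otherwise the error is at most $M$. Hence the mean squared error is at most
$$\sum_{i\text{ not heavy}}2q_ib_i^2+M^2\sum_{i\text{ heavy}}q_i\le\beta^2d,$$
by Equation 3. It is also at most $M^2$. □

### A.2 Proof of Theorem 2

We begin with some properties of $\Omega$. For $0\le s<M^2$, the set $\{x>0:\omega(x)^2>s\}$ is a half-line with left endpoint $x_s\in[0,n]$. Therefore
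$$\Omega(K)^2=\int_0^{M^2}\min\{1,K/x_s\}\,ds.$$
It follows that $\Omega$ and $\Psi$ are nondecreasing and concave, and that each at most doubles when $K$ doubles. Also, $\beta\le\Omega\le M$, and $\Omega(K)\ge M\sqrt{K/n}$ for $K\le n$. For $K\ge n$, both functions equal $M$.

Fix $\theta$ and omit it from the notation.

**Lemma 2.** *Let $1\le p\le n$. If a distribution $\nu$ on $\mathcal Z^n$ satisfies $D_{\mathrm{KL}}(\nu\|\mathbb D^n)\le p$, then $|\mathbb E_{S\sim\nu}G(S)|\le30\,\Omega(p)$.*

*Proof.* **Nested thinnings.** Let $d_k=n2^{-k}$ for $k=0,\dots,m$, where $p\le d_m<2p$. Write $\omega_k=\omega(d_k)$ and $q_{ik}=d_k/(2nc_i)$. Independently of $S\sim\nu$, draw independent depths $N_i\in\{-1,0,\dots,m\}$ with $\Pr\{N_i\ge k\}=q_{ik}$ for $0\le k\le m$. Then $D_k=\{i:N_i\ge k\}$ is a thinning of intensity $d_k$. The sets $J_{ik}=\{j\ne i:N_j<k\}$ increase with $k$.

**The information budget.** For a set $J$ of indices with $i\notin J$, define
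$$I_i(J)\triangleq\mathbb E_\nu\,D_{\mathrm{KL}}\big(\nu(z_i\in\cdot\mid z_J)\,\|\,\mathbb D\big),\qquad I_{ik}\triangleq\mathbb E_N\,I_i(J_{ik}).$$
By convexity of the divergence, $I_i(J)$ is nondecreasing in $J$.

Order the indices by increasing depth, breaking ties by index. By the chain rule, $D_{\mathrm{KL}}(\nu\|\mathbb D^n)$ is the sum over $i$ of $I_i$ evaluated at the set of predecessors of $i$. When $N_i=k$, this set contains $J_{ik}$. Moreover, $J_{ik}$ is independent of $N_i$, and $\Pr\{N_i=k\}\ge q_{ik}/2$. Averaging over the depths gives

$$\sum_{i=1}^n\sum_{k=0}^mq_{ik}I_{ik}\le2p. \tag{10}$$

**One increment.** Fix $i$. For a bounded function $g$ on $\mathcal Z$ that depends on $(S,N)$, write $\mathbb Dg$ for its integral under $\mathbb D$, and define
$$\Gamma_i(g)\triangleq\mathbb E[\mathbb Dg-g(z_i)],\qquad\|g\|_i^2\triangleq\tfrac12\mathbb E[\mathbb Dg^2+g(z_i)^2].$$
We always have $|\Gamma_i(g)|\le2\|g\|_i$.

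For any distribution $\mu$, factor $d\mathbb D-d\mu$ as $(\sqrt{d\mathbb D}+\sqrt{d\mu})(\sqrt{d\mathbb D}-\sqrt{d\mu})$. Cauchy–Schwarz and the inequality $\int(\sqrt{d\mathbb D}-\sqrt{d\mu})^2\le D_{\mathrm{KL}}(\mu\|\mathbb D)$ give
$$|\mathbb Dg-\mu g|^2\le2(\mathbb Dg^2+\mu g^2)\,D_{\mathrm{KL}}(\mu\|\mathbb D).$$
Suppose $g$ is determined by $N$ and $z_{J_{ik}}$. Condition on these variables, take $\mu$ to be the conditional law of $z_i$, and apply Cauchy–Schwarz again. This yields

$$|\Gamma_i(g)|\le2\|g\|_i\sqrt{I_{ik}}. \tag{11}$$

**Summing the increments.** Let $S^i$ be $S$ with $z_i$ replaced by a fixed point of $\mathcal Z$. Let $\phi_k=\hat\ell_{D_k,S^i}$ be its proxy at intensity $d_k$. Then $\phi_0,\dots,\phi_k$ are determined by $N$ and $z_{J_{ik}}$. Definition 2 holds for every sample and every test point, so $\|\phi_k-\ell_{S^i}\|_i\le\omega_k$. Decompose

$$\ell_S=(\ell_S-\ell_{S^i})+(\ell_{S^i}-\phi_m)+\phi_0+\sum_{k=1}^m(\phi_k-\phi_{k-1}).$$

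With $u_0=M$ and $u_k=2\omega_{k-1}$ for $k\ge1$, Equation 11 gives
$$|\Gamma_i(\ell_S)|\le2b_i+2\omega_m+2\sum_{k=0}^mu_k\sqrt{I_{ik}}.$$
By Cauchy–Schwarz and Equations 3 and 10,

$$\frac1n\sum_{i,k}u_k\sqrt{I_{ik}}\le\frac1n\Big(2p\sum_{i,k}\frac{u_k^2}{q_{ik}}\Big)^{1/2}\le\Big(8p\sum_k\frac{u_k^2}{d_k}\Big)^{1/2}.$$

Monotonicity gives $\omega_k^2/d_k\le2\int_{d_k}^{2d_k}\omega(x)^2x^{-2}dx$, and hence $p\sum_k\omega_k^2/d_k\le2\Omega(p)^2$. Consequently, $\omega_m\le2\Omega(p)$ and $p\sum_ku_k^2/d_k\le17\,\Omega(p)^2$. Since $\mathbb E_\nu G=\frac1n\sum_i\Gamma_i(\ell_S)$, we conclude that
$$|\mathbb E_\nu G|\le(2+4+2\sqrt{136})\,\Omega(p)\le30\,\Omega(p).\qquad□$$

Suppose that $p\le n$ and that $\{G>30\Omega(p)\}$ has probability at least $e^{-p}$. Conditioning $\mathbb D^n$ on this event gives a distribution with divergence at most $p$, contradicting Lemma 2. For $p>n$ the event is empty. The same reasoning applies to $-G$. Using $p+1$ in place of $p$ and a union bound, we obtain
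$$\Pr\{|G|>60\,\Omega(p)\}\le e^{-p}.$$

For the other branch of $\Psi$, we use the following result of Nguyen-Cung and Nguyen [17]. *If a deterministic algorithm on $n$ i.i.d. examples has loss in $[0,M]$, and replacing one example changes its loss at any point by at most $b$, then $\|G\|_{L_p}\le C(bp+M\sqrt{p/n})$ for all $p\ge1$.*

Partition the indices into $E_0=\{i:b_i\le\beta\}$ and $E_k=\{i:2^{k-1}\beta<b_i\le2^k\beta\}$ for $k\ge1$. Their sizes satisfy $n_k\le2^{1-k}n$ and $\sum_k2^kn_k\le3n$. Apply the quoted result to each nonempty group, conditional on the examples outside it. The triangle inequality gives

$$\|G\|_{L_p}\le C\sum_k\frac{n_k}n\Big(2^k\beta p+M\sqrt{p/n_k}\Big)\le C\Big(\beta p+M\sqrt{p/n}\Big).$$

Markov's inequality gives $\Pr\{|G|>e\|G\|_{L_p}\}\le e^{-p}$. Taking the smaller of the two thresholds proves the theorem. □

### A.3 Proof of Theorem 3

Let $C\ge1$ be the constant in Theorem 2, and define
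$$Y(S,\theta)\triangleq\min\{p\ge1:|G(S,\theta)|\le C\Psi(p)\}.$$
The minimum exists because $\Psi$ is continuous and $\Psi(n)=M$. Under $\mathbb D^n\times\mathbb P$, Theorem 2 gives $\Pr\{Y>p\}\le e^{-p}$ for $p\ge1$. Integrating, $\mathbb Ee^{Y/2}\le e^{1/2}+e^{-1/2}<3$.

By Markov's inequality, $\mathbb E_{\mathbb P}e^{Y/2}\le3/\delta$ with probability at least $1-\delta$ over $S$. On this event, the Donsker–Varadhan inequality gives
$$\mathbb E_{\mathbb Q}Y\le2\big(D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln(3/\delta)\big)$$
for all $\mathbb Q$. Concavity gives $\mathbb E_{\mathbb Q}|G|\le C\Psi(\mathbb E_{\mathbb Q}Y)$, and Equation 6 follows.

For Equation 7, we use a pointwise change of measure, in the spirit of [4]. Let $r=d\mathbb Q_S/d\mathbb P$. Then $\mathbb E_S\mathbb E_{\theta\sim\mathbb Q_S}[e^{Y/2}/r]\le3$, so $Y\le2(\ln r+\ln(3/\delta))$ with probability at least $1-\delta$. Substitute this into $|G|\le C\Psi(Y)$. □

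### A.4 Proof of Corollary 1

For the profile in Equation 4 and $1\le K\le n$, integration gives $\Omega(K)^2\le\beta^2K\ln(n/K)+M^2K/n$. Theorem 3 then implies Equation 8, which is trivial for $K>n$.

In the nonsmooth case we use Moreau envelopes, as in [3]. Define an auxiliary run by $\mathbf u_0=\mathbf w_0$ and $\mathbf u_t=\Pi(\mathbf u_{t-1}-\eta_t\mathbf h_t)$. Here $\mathbf h_t$ is the gradient at $\mathbf u_{t-1}$ of the envelope of $f(\cdot,z_{\theta_t})$ with parameter $\eta_t$. This envelope is convex, $\lambda$-Lipschitz and $(1/\eta_t)$-smooth. Appendix A.1 used only the gradient bound and the Lipschitz constant of each update, so Equation 8 holds for the auxiliary run.

Let $\mathbf g_t$ be the subgradient used by the original run, and put $\mathbf x=\mathbf w_{t-1}-\mathbf u_{t-1}$. Since $\mathbf h_t$ is a subgradient of $f(\cdot,z_{\theta_t})$ at $\mathbf u_{t-1}-\eta_t\mathbf h_t$, monotonicity gives $\langle\mathbf g_t-\mathbf h_t,\mathbf x+\eta_t\mathbf h_t\rangle\ge0$. Hence

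$$\|\mathbf w_t-\mathbf u_t\|^2\le\|\mathbf x\|^2+\eta_t^2\big(\|\mathbf g_t\|^2-\|\mathbf h_t\|^2\big)\le\|\mathbf x\|^2+\eta_t^2\lambda^2.$$

For every $S$ and $\theta$, the two generalization errors therefore differ by at most $2\lambda^2(\sum_t\eta_t^2)^{1/2}$. □

### A.5 Proof of Theorem 4

At a single scale, our algorithm overfits by selecting one unusually well-correlated random feature. This mechanism is also used by Dewasurendra [8]. We need a selection rule that is stable under thinning, and a way to combine many scales without adding their sensitivities.

We take $b_i=\beta$ throughout, so a thinning of intensity $d$ has $q_i=q=d/(4n)$. Its *thinning weights* are $a_i=\mathbb 1\{i\notin D\}/(1-q)$.

**One scale.** Let $C_0=5000$. Fix $p\ge1$ and $0<\tau\le\frac12$ with $\tau^2n\ge C_0p$. Each example carries $J$ independent uniform signs $s_1(z),\dots,s_J(z)$. For weights $a$, define

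$$X_j=\sum_ia_is_j(z_i),\qquad\pi_j=\frac{e^{\tau X_j}}{\sum_le^{\tau X_l}},\qquad o_j=\ln\frac{\pi_j}{1-\pi_j},\qquad v_j=\min\{1,(o_j)_+/p\}.$$

The *state* $v$ has at most one nonzero coordinate. Weights equal one unless otherwise specified.

**Lemma 3.** *There is a choice of $J\ge2$ with the following properties.*

*(i) Replacing one example changes $v$ by at most $8\tau/p$ in $\ell_1$ norm.*

*(ii) For every $S$, the state $v'$ computed with thinning weights satisfies $\big(\mathbb E\|v'-v\|_1^4\big)^{1/4}\le C(\tau\sqrt d+\tau^2d)/p$.*

*(iii) With probability at least $e^{-8p}$ over $S$, some $j$ has $v_j=1$ and $X_j\ge\tau n/16$.*

*Proof.* (i) Each $o_j$ changes by at most $4\tau$, and at most two coordinates of $v$ change.

(ii) Put $V=\tau^2d$. Call a random variable *admissible* if it has the form $\zeta=\tau\sum_i(a_i-1)r_i$ with fixed $|r_i|\le2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{t\zeta}\le e^{2t^2V}$ for $|t|\le1/(2\tau)$.

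Let $W$ be a fixed convex combination of variables $e^{|\zeta|}$ with $\zeta$ admissible. Choose $t=\max\{1,1/(2\sqrt V)\}$, which is at most $1/(2\tau)$. Jensen's inequality gives $\mathbb EW^t\le2e^{2t^2V}$, and so $\Pr\{\ln W>2tV+x/t\}\le2e^{-x}$. Since $W\ge1$,

$$\|\ln W\|_{L_4}\le C(tV+1/t)\le C(\sqrt V+V). \tag{12}$$

Let $j_0$ maximize $\pi_j$, and use primes for thinned quantities. Then
$$p\|v'-v\|_1\le|o_{j_0}'-o_{j_0}|+\max_{j\ne j_0}(o_j')_+.$$
With $\xi_j=\tau(X_j'-X_j)$, we have

$$o_j'-o_j=-\ln\sum_{l\ne j}\frac{\pi_l}{1-\pi_j}e^{\xi_l-\xi_j}\le\sum_{l\ne j}\frac{\pi_l}{1-\pi_j}(\xi_j-\xi_l)\triangleq\zeta_j.$$

The equality shows that $|o_{j_0}'-o_{j_0}|\le\ln\sum_{l\ne j_0}\frac{\pi_l}{1-\pi_{j_0}}e^{|\xi_l-\xi_{j_0}|}$, to which Equation 12 applies.

For $j\ne j_0$ we have $\pi_j\le\frac12$, so $e^{o_j}\le\min\{1,2\pi_j\}$. Each $\zeta_l$ is admissible. With $W=\sum_l\pi_le^{|\zeta_l|}$,
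$$e^{o_j'}\le1+e^{o_j}(e^{|\zeta_j|}-1)\le1+2(W-1)\le W^2.$$
Thus $\max_{j\ne j_0}(o_j')_+\le2\ln W$, and Equation 12 applies again.

(iii) Let $\mu$ be the mass function of a sum $X$ of $n$ uniform signs. On its support,
$$\frac{\mu(x+2)}{\mu(x)}=\frac{n-x}{n+x+2}.$$
Since $\tau n\ge2C_0$, this ratio is at least $e^{-\tau}$ for $x\le\tau n/4$. It is at most $1-\tau/16$ for $x\ge\tau n/16$.

Choose a support point $x_0\in[\tau n/16,\tau n/8]$ and put $\varphi=\mu(x_0)$. Summing geometric series gives
$$\Pr\{X>x_0\}\le16\varphi/\tau,\qquad\mathbb E\big[e^{\tau(X-x_0)}\mathbb 1\{X\le x_0\}\big]\le2\varphi/\tau.$$
Take $J=\lceil\tau/(64\varphi)\rceil$, which is at least 2 because $\varphi\le n^{-1/2}$. For each $j$, a union bound and Markov's inequality give
$$\Pr\Big\{\sum_{l\ne j}e^{\tau X_l}\le e^{\tau x_0}\Big\}\ge1-\tfrac14-\tfrac1{32}\ge\tfrac12.$$

The interval $[x_0+p/\tau,\ x_0+(p+2)/\tau]$ lies below $\tau n/4$. It contains at least $1/(2\tau)$ support points, each of mass at least $\varphi e^{-p/2-1}$. If $X_j$ lies in this interval and the preceding, independent event occurs, then $o_j\ge p$. These successes are disjoint for different $j$. Their total probability is at least
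$$J\cdot\frac12\cdot\frac{\varphi}{2\tau}e^{-p/2-1}\ge\frac{e^{-p/2-1}}{256}\ge e^{-8p}.\qquad□$$

**Combining scales.** Let $\mathcal B\subset(0,M]$ be a finite set of amplitudes, any two of which differ by a factor of at least 2. Give each $B\in\mathcal B$ its own independent features and its own state $v_B$. Let $\epsilon_B(z)$ be the feature indexed by the nonzero coordinate of $v_B$, or zero if $v_B=0$.

Set $\epsilon(t,z)=\epsilon_B(z)$ for $t\in(B/2,B]$, and $\epsilon(t,z)=0$ outside these intervals. Define

$$y_B=1-\|v_B\|_1,\qquad\rho=\max_{B\in\mathcal B}By_B^2,\qquad h(z)=\int_\rho^M\epsilon(t,z)\,dt. \tag{13}$$

**Lemma 4.** *Fix states $(v_B)$, let $(v_B')$ be random states, and put $\Delta_B=\|v_B'-v_B\|_1$. If $\|\Delta_B\|_{L_4}\le w/B$ for all $B$, then $\|h'(z)-h(z)\|_{L_2}\le Cw$ for every $z$.*

*Proof.* Define
$$\Sigma=\sum_{B\ge\rho}\big(\sqrt{\rho B}\,\Delta_B+B\Delta_B^2\big).$$
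Since $By_B\le\sqrt{\rho B}$, we have $B|y_B'^2-y_B^2|\le2\sqrt{\rho B}\,\Delta_B+B\Delta_B^2$. The maximum defining $\rho$ is attained at an amplitude $B\ge\rho$, and amplitudes below $\rho$ cannot raise it. Hence $|\rho'-\rho|\le2\Sigma$.

If $\epsilon_B'\ne\epsilon_B$, the two states have disjoint supports, so $y_B+\Delta_B\ge1$. For $B\ge\rho$, the contribution of such a scale to $\int_\rho^M|\epsilon'-\epsilon|\,dt$ is at most
$$2(B-\rho)\le2B(1-y_B^2)\le4B\Delta_B\le4B\Delta_B(y_B+\Delta_B).$$
Altogether, $|h'(z)-h(z)|\le6\Sigma$. Since $\rho$ is deterministic and $\Delta_B\le2$,

$$\|\Sigma\|_{L_2}\le w\sum_{B\ge\rho}\sqrt{\rho/B}+\sum_B\min\{4B,w^2/B\}\le Cw,$$

because the amplitudes are geometrically separated. □

**Choosing the scales.** A constant algorithm whose loss is $M$ times a fair bit has $G\ge cM\sqrt{K/n}$ with probability at least $e^{-K}$, by the standard lower bound on binomial tails. This settles part (a) when $K>n/C_0$, since $\Psi\le M$. Assume from now on that $K\le n/C_0$.

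Put $k=K/64\ge1$ and $\beta_*=\min\{\beta,M/\sqrt K\}$. The *candidates* are the numbers $B=M2^{-l}$, $l\ge0$, with $\omega(K)/2<B\le\omega(n/C_0)$. A regular profile is continuous on $[1,n]$, so we may define
$$d_B=\min\{x\in[K,n/C_0]:\omega(x)\ge B\},\qquad u_B=B/\sqrt{d_B}.$$

Every candidate has $u_B\ge\beta_*/2$. Indeed, if $d_B=K$, then $B>\omega(K)/2\ge\beta_*\sqrt K/2$. If $d_B>K$, then regularity gives $\beta\sqrt x\le\omega(x)<B$ for $K\le x<d_B$, so $u_B\ge\beta$.

Let $U_0^2$ be the sum of $u_B^2$ over all candidates. For $x\in[K,n/C_0]$, we have $\omega(x)^2\le4\sum_BB^2\mathbb 1\{x\ge d_B\}$. Integrating gives $\Omega(K)^2\le4KU_0^2+C_0M^2K/n$. Since $\Omega\le M$ and $\beta_*K\ge\min\{\beta K,M\}$, it follows that

$$\Psi(K)\le C\min\{\sqrt K\,U_0,\ \beta_*K\}+CM\sqrt{K/n}. \tag{14}$$

We select $\mathcal B$ in one of two ways.

- If some candidate has $u_B^2\ge\beta_*^2k$, use it alone. Keep its $d_B$, and lower its amplitude until $u_B^2=\beta_*^2k$.
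- Otherwise, add candidates until $\sum u_B^2\ge\beta_*^2k$ or none remain.

In both cases, $U^2\triangleq\sum_{B\in\mathcal B}u_B^2$ satisfies
$$\min\{U_0^2,\beta_*^2k\}\le U^2\le2\beta_*^2k.$$
Each selected scale still has $B\le\omega(d_B)$ and $u_B\ge\beta_*/2$. Set
$$p_B=8k\,u_B^2/U^2,\qquad\tau_B=\sqrt{p_B/d_B}.$$
Then $p_B\ge4u_B^2/\beta_*^2\ge1$ and $\sum_Bp_B=K/8$. Also $\tau_B^2\le\frac18$ and $\tau_B^2n\ge C_0p_B$, so Lemma 3 applies at every scale.

The algorithm returns the function $h$ of Equation 13. Its loss is $M/2-c_1h(z)\in[0,M]$, for a universal constant $c_1\le\frac12$ chosen next.

**Stability.** We have $B\tau_B/p_B=u_B/\sqrt{p_B}\le\beta/2$. By Lemmas 3(i) and 4, replacing one example changes $h(z)$ by at most $C\beta$.

As the proxy, use the same construction with thinning weights. Lemma 3(ii) gives
$$B\|\Delta_B\|_{L_4}\le C\min\{B,\beta\sqrt d\}+CB\min\{1,d/d_B\}\le C\omega(d).$$
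The first term is bounded using $\omega(d)\ge\min\{M,\beta\sqrt d\}$. The second is bounded using $B\le\omega(d_B)$ and the monotonicity of $\omega(x)$ and of $\omega(x)/x$. By Lemma 4, a sufficiently small $c_1$ makes the algorithm $(\beta,\omega)$-stable.

**Generalization error.** The scales are independent, so with probability at least $\exp(-8\sum_Bp_B)=e^{-K}$ they all succeed in the sense of Lemma 3(iii). In that case $\rho=0$. Every feature has population mean zero, so

$$G\ge c_1\sum_{B\in\mathcal B}\frac B2\cdot\frac{\tau_B}{16}=\frac{c_1}{32}\sqrt{8k}\,U\ge c\min\{\sqrt K\,U_0,\ \beta_*K\}.$$

By Equation 14, either this algorithm or the constant algorithm proves part (a).

For part (b), let each example consist of $N$ independent copies of an example from part (a). Let $\theta\in\{1,\dots,N\}$ select the copy used for training and evaluation, and let $\mathbb P$ be uniform. Some $\theta$ has $G(S,\theta)\ge c\Psi(K)$ with probability at least
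$$1-(1-e^{-K})^N\ge1-e^{-2\delta}\ge\delta.$$
The point mass at that $\theta$ has divergence $\ln N$. □

### A.6 Proof of Theorem 5

Let $C_1=12000$ and assume $2C_1\le K\le n/2048$. Take $\mathbb D$ uniform on $\{1,\dots,m\}$ with $m=128n$. Let $\mathcal H=\mathbb R^m$, $\mathbf w_0=0$ and $f(\mathbf w,z)=-w_z$. SGD returns $\eta u$, where $u\in\mathbb Z^m$ is the histogram of the sampled examples. We build the loss from a random partition of the type used in [7, 14].

**The loss.** Put $x=\lfloor K/(2C_1)\rfloor$. Let $V(r)$ be the number of lattice points in an $\ell_1$ ball of integer radius $r$. For $r\le n$,
$$V(r)\le2^m\binom{m+r}m\le2^{257n}.$$
There are at least $n/(64x)$ consecutive intervals of length $x$ in $[0,n/32]$. By telescoping, one of them, $[r,r+x]$, satisfies
$$\pi\triangleq V(r)/V(r+x)\ge e^{-C_1x}\ge e^{-K/2}.$$

Give the lattice points independent ranks, uniform on $[0,1]$. For a histogram $u$, let $\chi(u)$ be the point of least rank within $\ell_1$ distance $r+x$. Call $u$ *good* if $\|\chi(u)-u\|_1\le r$, which happens with probability $\pi$.

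If two good histograms are within $\ell_1$ distance $x$, each center lies in the other's search ball, so the centers coincide. Good histograms with different centers thus satisfy $\|u-u'\|_2^2\ge\|u-u'\|_1>x$. With $H=\min\{M,\eta\sqrt x\}$, the function
$$L(\eta u,z)=H\,\mathbb 1\{\chi(u)_z=0\}$$
is therefore 1-Lipschitz on the good outputs. Extend it to $\mathbb R^m$ by McShane's extension theorem, and clip it to $[0,M]$.

Suppose $u$ is good and has more than $n/16$ nonzero coordinates. The support of $\chi(u)$ has at most $2n$ points, so its population mass is at most $1/64$. It contains at least $n/16-r\ge n/32$ distinct training values. Hence $G\ge H/64$.

**The posterior.** By Markov's inequality, with probability at least $63/64$, at least $n/2$ values occur exactly once in $S$. Fix such a sample. Let $u$ and $u'$ come from independent draws of $\theta$, and put
$$Z=\#\{z:u_z>0,\ u_z'=0\}.$$
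Since $(1-1/n)^n\in[1/4,1/e]$, we have $\mathbb EZ\ge3n/32$. Each of the $2n$ indices changes $Z$ by at most one, so McDiarmid's inequality gives
$$\Pr\{Z\le n/16\}\le e^{-n/1024}\le e^{-2K}.$$
Both the support size of $u$ and $\|u-u'\|_1$ are at least $Z$.

Let $Y=\mathbb P\{u\text{ is good}\}$, viewed as a function of the ranks. Its mean is $\pi$. Histograms more than $n/16$ apart have disjoint search balls, so $\operatorname{Var}Y\le e^{-2K}$. By Chebyshev's inequality, $Y\ge\pi/2$ with probability at least $1-4e^{-K}\ge3/4$.

Averaging over $S$, we can fix the ranks so that, with probability at least $\frac12$ over $S$,
$$\mathbb P\{G(S,\theta)\ge H/64\}\ge\tfrac12e^{-K/2}-e^{-2K}\ge e^{-K}.$$
Let $\mathbb Q$ be $\mathbb P$ conditioned on this event. Then $D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)\le K$ and $G(S,\mathbb Q)\ge H/64\ge c\min\{M,\eta\sqrt K\}$. □
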